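# The Worst-case Variance of Copula Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copula support scores an itemset in real-valued data by averaging products of normalised ranks. Its variance is known when the items are independent, and otherwise it has to be estimated. We ask how large it can be, for i.i.d. transactions with continuous marginals. We find the largest asymptotic variance exactly for itemsets of size $M=2$ and $M\ge200$, and for $M\ge 200$ we find all copulas that attain it. For the remaining sizes we give close upper and lower bounds. For pairs, the result says that the asymptotic variance of Spearman's rho is at most $3125/1296$, and we also give the sharp bound at each value of rho. The upper bounds on the variance rely on a recent preprint on degrees in hypergraphs. Pairs follow quickly from it, while large itemsets need a new rigidity argument. We also show that $O(\varepsilon^{-2}\log K)$ transactions estimate the supports of all itemsets over $K$ items to within $\varepsilon$.

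## I. Introduction

A score computed from a sample is useful only if we know how much it fluctuates. For binary data there is a universal answer: the frequency of an itemset in $N$ transactions has variance at most $1/(4N)$, and a fair coin is the worst case. This paper looks for the corresponding statement for real-valued data.

We study the copula support of Tatti [1], the average support over randomly thresholded versions of the data. It is computed from ranks, so the contributions of different transactions are dependent. Its variance is about $\beta/N$, where $\beta$ depends on the distribution and is a parameter of the partition test in [1]. How large can $\beta$ be, and which distribution plays the role of the fair coin?

The worst case turns out to combine two extremes. In a fraction $1/(2M+2)$ of the transactions, all $M$ items are high and perfectly aligned. In the others, the items are arranged to make the support as small as possible. Writing $\Lambda_M$ for the smallest possible support, we prove for $M=2$ and for $M\ge200$ that

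$$
\max\beta=\big(1-(M+1)\Lambda_M\big)^2\,\frac{1}{2M+2}\Big(1-\frac1{2M+2}\Big)^{2M+1}.
$$

The right-hand side behaves like $1/(2eM)$. For $3\le M\le199$ we prove only that it is a lower bound, together with a nearby upper bound.

The first step is to approximate the support by a U-statistic whose kernel has range of order $1/M$. A theorem on hypergraphs [2] then bounds the variance. This settles pairs, where it improves the classical bound $3(1-\rho^2)$ for Spearman's rho to the optimal one. For larger itemsets it cannot give the exact answer, because the kernel takes values below the smallest possible support. Most of our work goes into closing this gap.

Section II fixes notation and Section III introduces the kernel. Section IV gives the general bounds and solves the case of pairs, and Section V solves the case of large itemsets. Section VI treats all itemsets simultaneously. Related work and open questions are in Sections VII and VIII.

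## II. Preliminaries and Notation

A *dataset* $D$ consists of $N$ independent transactions from a distribution $P$. All distributions have continuous marginals, so ties have probability zero. Fix an itemset $X=\{1,\dots,M\}$ with $M\ge2$, and put $n=M+1$. Let $r_{ij}$ be the fraction of the other $N-1$ transactions that lie below transaction $i$ in item $j$. The *copula support* is

$$
cp(X;D)=\frac1N\sum_{i=1}^N\prod_{j\in X}r_{ij}.
$$

Applying the marginal distribution functions to a random transaction gives uniform variables $U_1,\dots,U_M$. Their joint law is the *copula* of $P$. We write

$$
T=\prod_jU_j,\qquad \mu=\mathrm E[T],\qquad \beta=\lim_{N\to\infty}N\operatorname{Var}[cp(X;D)],\qquad \beta_M^*=\sup_P\beta .
$$

By the AM–GM inequality $\mu\le1/n$, with equality only if $U_1=\dots=U_M$. The minimum $\Lambda_M$ of $\mu$ exists by compactness and was computed by Wang and Wang [3]. We set $\lambda=n\Lambda_M$. We need only $\Lambda_2=1/6$ and $0<\Lambda_M\le2^{-M}$, where the upper bound comes from independent items.

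A *kernel of degree $r$* is a symmetric function $k$ of $r$ transactions. For independent $Y_i\sim P$, its *mean* is $\mathrm E[k(Y_1,\dots,Y_r)]$ and its *projection* is $y\mapsto\mathrm E[k(y,Y_2,\dots,Y_r)]$. Define

$$
W_r(x)=x^2\big(x^{-1/r}-1\big),\qquad V_r=\max_{0\le x\le1} W_r(x)=\frac1{2r}\Big(1-\frac1{2r}\Big)^{2r-1}.
$$

We use the following result without reproving it.

**Proposition 1** (from Theorem 1.1 of [2]). *Fix $r$, and let the number of vertices be sufficiently large. Among $r$-uniform hypergraphs with a given number of edges, the sum of squared degrees is maximised by a hypergraph of the following form, or by the complement of one: a clique, one further vertex partly joined to it, and isolated vertices.*

We need only its limiting form.

**Lemma 2.** *If a kernel of degree $r\ge2$ takes values in $[0,1]$ and has mean $\theta$, then its projection has variance at most $W_r(\max(\theta,1-\theta))$.*

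*Proof.* Sample many transactions, and make each $r$-subset an edge independently, with probability given by the kernel. The edge density converges in probability to $\theta$. The variance of the normalised degrees converges to the variance of the projection. For a clique of density $x$ this variance tends to $W_r(x)$, and complementation does not change it. Proposition 1 therefore gives the bound $\max(W_r(\theta),W_r(1-\theta))$. Finally,

$$
\frac{W_r(x)}{x(1-x)}=1-\frac{1-x^{1-1/r}}{1-x}
$$

is increasing, since $x^{1-1/r}$ is concave. ∎

## III. Copula Support as a Bounded U-statistic

For transactions $y_0,\dots,y_M$, call a permutation $\tau$ of $\{0,\dots,M\}$ *good* if $y_{\tau(0)}$ exceeds $y_{\tau(j)}$ in item $j$ for every $j\in X$. Let $h(y_0,\dots,y_M)$ be the number of good permutations divided by $M!$. Up to scaling, this is the kernel used in [1] to prove normality. Its range is much smaller than the trivial one, $[0,n]$.

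**Lemma 3.** *In the absence of ties, $1/M!\le h\le1$.*

*Proof.* For $j=1,\dots,M$ in turn, let $\tau(j)$ be the unused transaction that is lowest in item $j$. Let $\tau(0)$ be the one left over. This permutation is good, which gives the lower bound.

For the upper bound, let $y^*$ be the transaction that is lowest in item 1. It never occupies position $0$ of a good permutation. Index the other transactions by $\mathbb Z_M$, and draw a uniformly random bijection $\pi:\mathbb Z_M\to X$. Say that $a$ *wins* if it exceeds each $b\ne a$ in item $\pi(a+b)$ and exceeds $y^*$ in item $\pi(2a)$.

For fixed $a$, the items are assigned to its opponents by a uniformly random bijection. Hence $h$ is the expected number of winners. Two transactions $a$ and $b$ compare themselves in the same item, so there is at most one winner. ∎

Let $g$ be the projection of $h$. Put $G_j(t)=\mathrm E\big[\mathbf 1(U_j>t)\prod_{l\ne j}U_l\big]$.

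**Lemma 4.** *Let $u_1,\dots,u_M$ be the values of the marginal distribution functions at a point $y$. Then*

$$
g(y)=\prod_ju_j+\sum_jG_j(u_j).\tag{1}
$$

*The mean of $h$ is $n\mu$, and $g\ge\mu$ everywhere.*

*Proof.* Grouping the permutations by the position of $y$ gives (1). Each of the $n!$ permutations is good with probability $\mu$, which gives the mean.

Put $t=\prod_j u_j$. If $T>t$, then $U_j>u_j$ for some $j$. Since $\prod_{l\ne j}U_l\ge T$, we get $\sum_jG_j(u_j)\ge\mathrm E[T\,\mathbf 1(T>t)]\ge\mu-t$. ∎

For $N\ge n$, let $A_X$ be the average of $h/n$ over all $n$-subsets of $D$.

**Proposition 5.** *We have $|cp(X;D)-A_X|\le M/N$. Moreover $\beta=\operatorname{Var}[g]$, and*

$$
\mathrm E\big[(cp(X;D)-\mu)^2\big]^{1/2}\le\sqrt{\beta/N}+n/N .
$$

*Proof.* Draw an index $i_0$ uniformly, and then draw $i_1,\dots,i_M$ independently from the other indices. The support is the probability that $i_0$ exceeds $i_j$ in item $j$ for all $j$. Conditioned on the indices being distinct, this probability is $A_X\le 1/n$.

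Now condition on a pattern of coincidences with $M-C$ distinct values among $i_1,\dots,i_M$, where $C\ge1$. Keep one item for each distinct value. Lemma 3, which also holds for a single item, bounds the conditional probability by $1/(n-C)\le2C/n$. Since $\mathrm E[C]\le\binom M2/(N-1)$, the first claim follows.

Hoeffding's decomposition [4] gives

$$
\operatorname{Var}[A_X]=\sum_{c=1}^n\binom nc^2\binom Nc^{-1}\delta_c,
$$

where $\delta_c\ge0$, $\delta_1=\operatorname{Var}[g]/n^2$, and $\sum_c\binom nc\delta_c=\operatorname{Var}[h/n]\le1/(4n^2)$. For $c\ge2$ we have $\binom nc/\binom Nc\le(n/N)^2$. Hence

$$
0\le\operatorname{Var}[A_X]-\operatorname{Var}[g]/N\le1/(4N^2).
$$

The remaining claims follow from the triangle inequality. ∎

This calls for a correction to [1]. Symmetrising over two independent transactions gives $2\mathrm E[TG_j(U_j)]=\mathrm E[G_j(U_j)^2]$. Therefore

$$
\beta=\mathrm E[T^2]-n^2\mu^2+\mathrm E\Big[\Big(\sum_jG_j(U_j)\Big)^2\Big]+\sum_j\mathrm E\big[G_j(U_j)^2\big].
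$$

Proposition 9 of [1] has twice the third term in place of the last two terms. For two independent items that expression gives $19/144$. The correct value is $1/144$, in agreement with Proposition 7 of [1].

## IV. General Bounds and Pairs

Fix $0<p\le1$. With probability $p$, draw a point from a copula with $\mu=\Lambda_M$ and multiply it by $p$. Otherwise, output $(t,\dots,t)$ with $t$ uniform on $[p,1]$. We call the resulting copula a *capped minimiser* with parameter $p$, and we call the diagonal part its *cap*.

**Proposition 6.** *For every $M\ge2$,*

$$
(1-\lambda)^2V_n\le\beta_M^*\le(1-1/M!)^2V_n .
$$

*In particular, $M\beta_M^*\to1/(2e)$.*

*Proof.* For the upper bound, rescale the range in Lemma 3 to $[0,1]$ and apply Lemma 2.

For the lower bound, take a capped minimiser. If a tuple meets the cap, then one of its points exceeds all others in every item, so $h=1$. Thus $g=1$ on the cap, while the mean of $g$ off the cap is $1-(1-\lambda)p^{n-1}$. Consequently

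$$
n\mu=1-(1-\lambda)p^n,\qquad \beta\ge(1-\lambda)^2p^{2n-1}(1-p).\tag{2}
$$

Take $p=1-1/(2n)$. ∎

For $M=3$, where $\Lambda_3\approx0.0548$, the bounds are about $0.0299$ and $0.0341$. For $M\ge20$ their ratio is below $1.0001$. For $M=2$ they coincide, and we can say more.

The sample Spearman correlation of a pair equals $12\frac{N-1}{N+1}(cp(X;D)-\frac14)$. Its population value is $\rho=12\mu-3$, and its asymptotic variance is $144\beta$.

**Proposition 7.** *Let $M=2$ and $\rho\in[-1,1]$. Among distributions with Spearman correlation $\rho$,*

$$
\max 144\beta=36\,p^5(1-p),\qquad\text{where } p^3=\frac{1+|\rho|}2 .
$$

*The maximum over all $\rho$ is $3125/1296\approx2.411$.*

*Proof.* The kernel $2h-1$ takes values in $[0,1]$ and has mean $(1+\rho)/2$. Lemma 2 gives $4\beta\le W_3(p^3)=p^5(1-p)$.

Since $\lambda=1/2$, equation (2) shows that a capped minimiser attains this bound and has correlation $1-2p^3=-|\rho|$. Reversing one item changes the sign of the correlation and preserves $\beta$. The bound is largest at $p=5/6$. ∎

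**Example 1.** Let the first item be uniform on $[0,1]$ with value $u$. Let the second item be $5/6-u$ if $u\le5/6$, and $u$ otherwise. Then $\rho=-17/108$, and no distribution gives Spearman's rho a larger asymptotic variance.

## V. The Exact Maximum for Large Itemsets

For large itemsets, the lower bound in Proposition 6 is the truth.

**Proposition 8.** *If $M\ge200$, then $\beta_M^*=(1-\lambda)^2V_n$. The copulas attaining this value are exactly the capped minimisers with $p=1-1/(2n)$.*

We will show that a maximiser splits into two groups of transactions, on each of which the projection is nearly constant. We then use the fact that the mean of $h$ is at least $\lambda$ under *every* distribution, including reweighted versions of the larger group.

### A. Properties of a maximiser

The supremum $\beta_M^*$ is attained. Indeed, the set of copulas is weakly compact. Along a convergent sequence of copulas, the 1-Lipschitz functions $G_j$ converge pointwise and hence uniformly. So $\beta$ is continuous by (1).

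Fix a maximising copula $P$. Choose $k\in\{h,1-h\}$ with mean $\theta\ge1/2$, and let $f$ be the projection of $k$. Write $\sigma^2=\operatorname{Var}[f]=\beta_M^*$ and

$$
c(y)=\mathrm E\big[k(y,Y_2,\dots,Y_n)\,(f(Y_2)-\theta)\big].
$$

**Lemma 9.** *For almost every $y$,*

$$
2(n-1)\,c(y)=(2n-1)\sigma^2-(f(y)-\theta)^2.\tag{3}
$$

*Proof.* Let $\psi$ be bounded with mean zero. For small $|t|$, the distribution $(1+t\psi)P$ has continuous marginals. The derivative of its $\beta$ at $t=0$ must therefore vanish. Differentiating $\mathrm E[f^2]-\theta^2$ gives

$$
\mathrm E\big[\psi\,\big(f^2+2(n-1)(c+\theta f)-2n\theta f\big)\big]=0 .
$$

So $(f-\theta)^2+2(n-1)c$ is almost surely constant. The identity $\mathrm E[c]=\sigma^2$ determines the constant. ∎

From now on let $M\ge200$, and put

$$
p_*=1-\frac1{2n},\qquad\theta_*=p_*^n,\qquad b_*=p_*^{n-1},\qquad\eta=\frac{10^{-5}}{n^{2}},\qquad b=b_*+7\eta .
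$$

We have $0.605<\theta_*<b_*<0.609$ and

$$
V_n=\frac{\theta_*^2}{2n-1}=\theta_*(b_*-\theta_*).
$$

Also $\lambda\le n2^{-M}\le\eta^6$, because $10^{30}n^{13}\le2^{n-1}$ for $n\ge201$. Proposition 6 now gives

$$
(1-2\eta^6)V_n\le\sigma^2\le V_n.\tag{4}
$$

The next lemma says that $f$ is concentrated near the two values $0$ and $b$.

**Lemma 10.** *We have $|\theta-\theta_*|\le3\eta^3$. Moreover $f\le b$ almost surely, and $\mathrm E[f(b-f)]\le8\eta$.*

The proof is a computation from (3) and Lemma 2, and it is given in the Appendix. We record the consequences

$$
\Big|b-\theta-\frac b{2n}\Big|\le8\eta,\qquad0.6\le\theta\le b\le0.61,\qquad\frac{0.3}n\le b-\theta\le\frac{0.31}n .\tag{5}
$$

### B. Proof of Proposition 8

*Step 1: the kernel is $k=1-h$.* If $k=h$, then Lemma 4 gives $f\ge\theta/n$. Hence

$$
\mathrm E[f(b-f)]\ge\frac\theta n(b-\theta)\ge\frac{0.18}{n^2},
$$

which contradicts Lemma 10. So $k=1-h$, and the mean of $k$ is at most $a:=1-\lambda$ under every distribution with continuous marginals.

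*Step 2: the two groups.* Let $H=\{f>1/5\}$, $p=P(H)$ and $q=1-p$. Let $P_0$ be $P$ conditioned on $H$. Under $P_0$, let $k$ have mean $\theta_0$ and projection $f_0$, and let $v$ be the variance of $f_0$.

Lemma 10 gives

$$
\mathrm E[f\,\mathbf 1_{H^c}]\le20\eta,\qquad\mathrm E[(b-f)\mathbf 1_H]\le40\eta .
$$

Thus $|pb-\theta|\le40\eta$, and (5) yields $|p-p_*|\le80\eta$. In particular $q\ge0.49/n$ and $0.6\le p^n\le p^{n-1}\le0.61$.

Tuples that leave $H$ contribute at most $n\mathrm E[f\mathbf 1_{H^c}]$ to $\theta$, so $\theta-p^n\theta_0\le20n\eta$. Since $|p^n-\theta|\le81n\eta$, we obtain

$$
v\le\operatorname{Var}_{P_0}[k]\le1-\theta_0\le170n\eta\le\frac1{400n}.\tag{6}
$$

Finally, take at most $n$ transactions, at least one of them outside $H$. By (5), almost surely

$$
\sum_i\big(f(Y_i)-\theta\big)\le0.2-0.6+0.31<0.\tag{7}
$$

*Step 3: $f_0\ge1/2$ almost surely on $H$.* By symmetry,

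$$
(n-1)c(y)=\mathrm E\Big[k(y,Y_2,\dots,Y_n)\sum_{i\ge2}(f(Y_i)-\theta)\Big].
$$

By (7), discarding the tuples $(Y_2,\dots,Y_n)$ that leave $H$ can only increase this expectation. Hence $c(y)\le(b-\theta)p^{n-1}f_0(y)$. For almost every $y\in H$, equations (3)–(5) give

$$
0.36-0.41^2\le2(n-1)c(y)\le0.62\cdot0.61\,f_0(y),
$$

and the claim follows.

*Step 4: variance inside $H$ costs more than it gains.* Put $\varphi=f_0-\theta_0$. By Step 3, $(1+2\varphi)P_0$ is a probability distribution. Applying Step 1 to it gives

$$
a\ge\mathrm E_{P_0}\Big[k\prod_{i=1}^n(1+2\varphi(Y_i))\Big]=\theta_0+2nv+\mathrm E_{P_0}[(k-\theta_0)R],
$$

where $R=\prod_i(1+2\varphi(Y_i))-1-2\sum_i\varphi(Y_i)$ has mean zero. Since $4nv\le1$,

$$
\mathrm E_{P_0}[R^2]=(1+4v)^n-1-4nv\le(4nv)^2 .
$$

By the Cauchy–Schwarz inequality and (6), $|\mathrm E_{P_0}[(k-\theta_0)R]|\le nv/4$. So $a-\theta_0\ge7nv/4$. Using $q\ge0.49/n$ and $a+\theta_0\ge1.99$, we conclude that

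$$
q(a^2-\theta_0^2)\ge\tfrac32v.\tag{8}
$$

*Step 5: the upper bound.* We have $n\sigma^2=\mathrm E[k\sum_i(f(Y_i)-\theta)]$. Discarding the tuples that leave $H$, by (7), gives

$$
\sigma^2\le p^{n-1}\mathrm E[\mathbf 1_Hf_0\,(f-\theta)]\le p^{n-1}\sigma\sqrt{\operatorname{Var}[\mathbf 1_Hf_0]} .
$$

The last variance equals $p(v+q\theta_0^2)$. By (8),

$$
\sigma^2\le p^{2n-1}(v+q\theta_0^2)\le p^{2n-1}q\,a^2\le a^2V_n .
$$

Together with Proposition 6, this proves the formula for $\beta_M^*$.

*Step 6: the maximisers.* All inequalities in Step 5 must be equalities. This forces $p=p_*$, and by (8) it forces $v=0$ and $\theta_0=a$. Since (7) is strict, it also forces $h=1$ on almost every tuple that leaves $H$.

In particular, the mean of $h$ is $\lambda$ under $P_0$, so the copula of $P_0$ minimises the support. The mean of $h$ is $1$ under $P(\cdot\mid H^c)$, so the copula of that distribution lies on the diagonal.

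It remains to locate the two groups relative to each other. Use (1) with $P_0$ as the underlying distribution. The projection of $h$ then equals $\lambda$ almost surely under $P_0$, so $T\le\lambda$ almost surely. Hence

$$
G_j(u)\le\int_u^1\min(1,\lambda/s)\,ds\le\min\big(2\sqrt\lambda,\ \lambda\ln(1/u)\big).
$$

For $P$-almost every $y\notin H$, the same projection equals $1$. Put $t=\prod_ju_j$, with $u_j$ computed from the marginals of $P_0$. Then (1) gives

$$
t\ge1-2M\sqrt\lambda\ge\tfrac12\qquad\text{and}\qquad1\le t+\lambda\ln(1/t).
$$

The function $t+\lambda\ln(1/t)$ is strictly increasing on $[1/2,1]$, so $t=1$. Thus the second group lies above the first in every item, and $P$ is a capped minimiser. Conversely, every capped minimiser with $p=p_*$ attains the maximum by (2). ∎

## VI. Estimating All Supports at Once

There are roughly $K^M$ itemsets of size $M$ over $K$ items. The small range of the kernel compensates for this growth. This section does not use Proposition 1. We write $\mu_X$ for the value of $\mu$ for the itemset $X$.

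**Proposition 11.** *Let $K\ge2$, $N\ge3$ and $0<\delta<1$. With probability at least $1-\delta$, every nonempty itemset $X$ satisfies*

$$
|cp(X;D)-\mu_X|\le\frac{\sqrt{\ln(K/\delta)}+2}{\sqrt N}.
$$

*Proof.* Single items have no error. If $M>\sqrt N$, the AM–GM inequality places both quantities in $[0,1/n+1/N]$, which suffices.

Let $2\le M\le\sqrt N$, and put $t=\sqrt{\ln(K/\delta)/N}$. The kernel of $A_X$ takes values in $[0,1/n]$. Hoeffding's inequality for U-statistics [5] gives

$$
\Pr\big(|A_X-\mu_X|\ge t\big)\le2\exp\big(-2\lfloor N/n\rfloor n^2t^2\big)\le2(\delta/K)^{M+1}.
$$

Summing over the at most $K^M/M!$ itemsets of each size gives at most $\delta$. Proposition 5 adds an error of at most $M/N\le1/\sqrt N$. ∎

The dependence on $K$ has the right order. With independent items, $\lfloor K/2\rfloor$ disjoint pairs have independent errors, each asymptotically Gaussian with variance $1/(144N)$.

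## VII. Related Work

Copula support, its variance under independence and its asymptotic normality are from [1]. It is an affine function of a multivariate version of Spearman's rho, whose asymptotics were studied by Schmid and Schmidt [6]. Genest and Segers [7] compared the variances of rank-based estimators with those of estimators that know the marginals. Pinelis [8] studied the extreme opposite to ours, where the variance vanishes.

The best distribution-free bound that we know for Spearman's rho is $3(1-\rho^2)$; see [4], [9]. It parallels the bound of Daniels and Kendall [10] for Kendall's tau. Proposition 7 replaces it by the optimal bound, lowering it at $\rho=0$ from $3$ to about $2.339$. We know of no earlier determination of the worst case for any itemset size.

Ahlswede and Katona [11] maximised the sum of squared degrees for graphs, and the preprint [2] does so for hypergraphs. Li and Prokhorov [12] consider the related problem for sums of i.i.d. variables, and the constant $V_n$ appears in their work. The inequality of Lemma 2 is not ours, and Proposition 7 is a short application of it. Proposition 8 does not follow directly from it. That result depends on the minimum support from [3], on the rank inequality $g\ge\mu$, and on stability estimates that are uniform in the degree of the kernel. Varying weights as in Lemma 9 is a standard device for hypergraph Lagrangians [13]. The pairing in Lemma 3 is the usual round-robin edge colouring.

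For binary data, sample sizes for estimating all frequencies are governed by a VC-dimension that can be linear in $K$ [14]. Proposition 11 shows that copula support needs only a logarithmic dependence.

## VIII. Concluding Remarks

We determined the largest asymptotic variance of copula support for pairs and for itemsets with at least 200 items, using the hypergraph theorem of [2]. Combined with Proposition 5, the bounds give error bars that need no estimated parameters.

The exact value remains open for $3\le M\le199$. We did not optimise the threshold 200. Very small sizes appear to need more information about ranks than we have used, since for $M=3$ the two bounds differ by about 14%.

Two other questions are natural. One is to find the largest variance at a prescribed support, which we did only for pairs. The other is to treat the truncated support used for mining in [1], to which Lemma 3 does not apply.

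## Appendix

### A. Proof of Lemma 10

We first isolate an elementary inequality.

**Lemma 12.** *For $b_*\le x\le1$,*

$$
\theta_*^2-(x-\theta_*)^2-2(n-1)\sqrt{V_nW_{n-1}(x)}\ \ge\ \frac{(x-b_*)^3}{48}.
$$

*Proof.* Write

$$
x=\Big(1+\frac{(1-s)^2}{2n-1}\Big)^{-(n-1)},\qquad0\le s\le1 .
$$

Then $x=b_*$ at $s=0$, and $0\le dx/ds\le1$. So $x-b_*\le s$. We also have

$$
\sqrt{W_{n-1}(x)}=\frac{x(1-s)}{\sqrt{2n-1}},\qquad\frac{b_*}x=\Big(1-\frac{2s-s^2}{2n}\Big)^{n-1}.
$$

The left-hand side of the claim therefore equals

$$
x\Big[b_*\Big(1+\frac{n-1}ns\Big)-x\Big]=x^2\big(e^{F(s)}-1\big),
$$

where

$$
F(s)=\ln\Big(1+\frac{n-1}ns\Big)+(n-1)\ln\Big(1-\frac{2s-s^2}{2n}\Big).
$$

Now $F(0)=0$ and

$$
F'(s)=\frac{(1-\frac1n)(1-\frac1{2n})\,s^2}{\big(1+\frac{n-1}ns\big)\big(1-\frac{2s-s^2}{2n}\big)}\ge\frac{s^2}4 .
$$

Hence $F(s)\ge s^3/12$. Since $x^2\ge1/4$, the claim follows. ∎

*Proof of Lemma 10.* On $0<L\le\ln2$, the function $L\mapsto\ln W_n(e^{-L})$ has second derivative

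$$
-\big(2n\sinh(L/2n)\big)^{-2}\le-1 .
$$

Its maximum is $\ln V_n$, attained at $e^{-L}=\theta_*$. Lemma 2 and (4) give $W_n(\theta)\ge(1-2\eta^6)V_n$. Therefore

$$
\tfrac12(\ln\theta-\ln\theta_*)^2\le-\ln(1-2\eta^6)\le4\eta^6,
$$

and so $|\theta-\theta_*|\le3\eta^3$.

Next, take $y$ satisfying (3) with $x=f(y)\ge b_*$. The kernel $k(y,\cdot)$ has degree $n-1$ and mean $x\ge1/2$. The number $c(y)$ is the covariance of its projection with $f$. Lemma 2 and the Cauchy–Schwarz inequality give

$$
c(y)\le\sqrt{V_nW_{n-1}(x)} .
$$

On the other hand, (3), (4) and the bound on $\theta$ give

$$
2(n-1)c(y)\ge\theta_*^2-(x-\theta_*)^2-7\eta^3 .
$$

By Lemma 12, $(x-b_*)^3\le336\eta^3$. Thus $x\le b_*+7\eta=b$.

Finally, $\theta(b_*-\theta)\le V_n+6\eta^3$, so

$$
\mathrm E[f(b-f)]=\theta(b-\theta)-\sigma^2\le7\eta+6\eta^3+2\eta^6\le8\eta .\qquad∎
$$
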